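\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{condition}[theorem]{Condition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ball}[1]{\mathcal{W}^{\beta}_{#1}(\mathcal{X})}
\newcommand{\eps}{\varepsilon}
\newcommand{\hpsi}{\widehat{\psi}}

\title{Neural frailty machines revisited:\\ An elementary proof of the rates of convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the two convergence theorems of Wu et al.\ for the neural frailty machine (NFM). These theorems bound the Hellinger error of the sieve maximum likelihood estimator by $n^{-\beta/(2\beta+2d)}$ in the proportional frailty scheme and by $n^{-\beta/(2\beta+2d+2)}$ in the fully neural scheme, up to logarithmic factors. One argument covers both. We split the sieve into cells by rounding Taylor coefficients, and observe that a normalized square-root likelihood ratio has mean one and can be controlled on each cell by a single value. The proof needs no chaining, no general theorem on sieve estimation and no capacity bound for neural networks. It uses only the original assumptions, and it lowers the logarithmic factor from $\log^2 n$ to $\sqrt{\log n}$.
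\end{abstract}

\section{Introduction}
Survival regression describes how the time to an event depends on covariates when some event times are censored. Its standard tool, the Cox model \cite{cox}, requires the hazards of any two subjects to be proportional. Frailty models relax this requirement by multiplying each hazard by an unobserved random factor.

Wu et al.\ \cite{nfm} combined frailty with neural function approximation in the \textbf{neural frailty machine (NFM)}. Their main theoretical result is a rate of convergence for each of its two versions \cite[Theorems 4.6 and 4.7]{nfm}. The proof goes through ten lemmas and verifies the hypotheses of a general theorem of Shen and Wong \cite{shenwong}, which itself rests on chaining. It compares the mean and the variance of the log-likelihood ratio with the Hellinger distance. It also converts a VC-dimension bound for networks \cite{bhlm} into $L_2$ covering numbers, and those into uniform bracketing numbers by an interpolation inequality \cite{chenshen}.

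In this paper we show that none of these steps is needed. Our contributions are the following.
\begin{itemize}[leftmargin=*]
\item We prove both theorems at once from Taylor's formula, the mean value theorem and Markov's inequality. The complete proof is in appendix \ref{sec: proofs}.
\item The conclusion is slightly stronger than the original one. It holds for each sample size, with an exponential tail and a smaller logarithmic factor.
\item The original sieve condition is very restrictive for ReLU networks. The same proof works under a weaker condition that these networks can always meet. As a supplement, appendix \ref{sec: relu} treats ReLU sieves with no smoothness constraint.
\end{itemize}

\section{Related works}
\subsection{Theory of neural survival models}
Convergence rates are known for neural versions of the extended hazard model \cite{zhong21}, the partially linear Cox model \cite{zhong22} and the partially linear transformation model \cite{yin}; see also \cite{flexi}. These results concern other models and estimators. We know of no proof of the NFM theorems besides the original one.

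\subsection{Hellinger rates of likelihood estimators}
The general theory of sieve likelihood estimation \cite{shenwong, wongshen} controls the likelihood over many scales. Recent treatments such as \cite{kaji, yara} likewise work with bracketing entropy integrals. A more elementary approach applies a union bound to the square root of the likelihood ratio. It appears in Barron and Cover \cite{barroncover}, and with normalization by the Hellinger affinity in Li \cite{li} and Zhang \cite{zhang}. See \cite{fosterrakhlin} for finite classes of conditional densities and \cite{liu} for its use with a discretization at one scale.

Our lemma \ref{lem: ratio} is a form of this known argument. Lemma \ref{lem: round} is a crude version of the construction of Kolmogorov and Tikhomirov \cite{kt}, and lemma \ref{lem: lip} corresponds to \cite[Lemmas B.3 and B.4]{nfm}. We prove all three. What we add is the observation that they already give the NFM rates, without any estimate of the capacity of the networks.

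\section{Methodology}
\subsection{The model and its two schemes}
We recall the setting of \cite{nfm}. Given a covariate $Z\in[-1,1]^d$ and a frailty $\omega>0$, the event time $\tilde T$ has hazard $\omega e^{\nu(t,Z)}$. The law of $\omega$ is indexed by $\theta$ in a compact interval $\Theta$. Put $G_\theta(x)=-\log\E_\theta e^{-\omega x}$ and $g_\theta=\partial_xG_\theta$. For $\psi=(\nu,\theta)$, the conditional survival function is
\[
S_\psi(t|z)=e^{-G_\theta(I_\nu(t,z))},\qquad I_\nu(t,z)=\int_0^te^{\nu(s,z)}\,ds .
\]
\textbf{The proportional frailty (PF) scheme} takes $\nu(t,z)=h(t)+m(z)$, with one network for $h$ and another for $m$. \textbf{The fully neural (FN) scheme} uses a single network for $\nu$. We call $h$ and $m$, respectively $\nu$, the \emph{components} of the scheme.

\subsection{Likelihood of censored observations}
The study ends at time $\tau$, so the censoring time $C$ lies in $[0,\tau]$. It is independent of $\tilde T$ given $Z$. The data are $n$ independent copies $X_1,\dots,X_n$ of $X=(T,\delta,Z)$, where $T=\min(\tilde T,C)$ and $\delta=\mathbf 1\{\tilde T\le C\}$. They are generated under $\psi_0=(\nu_0,\theta_0)$. One observation has log-likelihood
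\begin{equation}\label{eqn: l}
l_\psi(t,\delta,z)=\delta\log g_\theta(I_\nu(t,z))+\delta\,\nu(t,z)-G_\theta(I_\nu(t,z)).
\end{equation}
Let $\Psi_n$ be the set of $\psi$ with $\theta\in\Theta$ and with each component in its sieve, specified below. The estimator $\hpsi_n$ is a measurable maximizer of $\sum_i l_\psi(X_i)$ over $\Psi_n$.

\section{Statistical guarantees}\label{sec: theory}
Let $k=d$ in the PF scheme and $k=d+1$ in the FN scheme. The domain $\cX$ of a component is $[0,\tau]$, $[-1,1]^d$ or their product, and it is a box of dimension at most $k$. Set
\begin{equation}\label{eqn: balance}
\eps_n=n^{-\beta/(\beta+k)},\qquad\text{so that}\qquad \eps_n^{-k/\beta}=n\eps_n .
\end{equation}
We write $a\lesssim b$ if $a\le Kb$ for some $K$ that depends only on $\beta,d,\tau,\Theta$ and the constants in the conditions below.

\medskip\noindent
\textbf{Proof strategy} If the sieve splits into $N$ cells of uniform diameter $\eps$ and comes within $\eps$ of the truth, then the squared Hellinger error is at most of order $\eps+n^{-1}\log N$. Smoothness alone allows $\log N$ to be of order $\eps^{-k/\beta}$, up to a logarithm. By \eqref{eqn: balance}, the two terms balance at $\eps_n$, which is the square of the desired rate.

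\medskip
For a positive integer $\beta$, the H\"older ball $\ball{M}$ consists of the continuous functions on $\cX$ whose weak derivatives $D^\alpha f$, $|\alpha|\le\beta$, are essentially bounded by $M$.

\begin{condition}[True parameter]\label{cond: true}
$\theta_0\in\Theta$, and each true component $f_0$ belongs to $\ball{M}$.
\end{condition}

\begin{condition}[Sieve spaces]\label{cond: sieve}
The sieve $\cF_n$ of each component is a set of networks on $\cX$ such that
\begin{enumerate}[label=(\alph*),nosep]
\item $\cF_n\subset\ball{M'}$ for a constant $M'$;
\item some $f_n^*\in\cF_n$ satisfies $\|f_n^*-f_0\|_\infty\lesssim\eps_n$;
\item the networks have depth $O(\log n)$ and $O(n^{\dim\cX/(\beta+k)}\log n)$ parameters.
\end{enumerate}
\end{condition}

Let $B<\infty$ be the supremum of $\|\nu\|_\infty$ over the true parameter and all the sieves.

\begin{condition}[Frailty transform]\label{cond: G}
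The functions $G_\theta(x)$ and $\log g_\theta(x)$, and their first partial derivatives in $\theta$ and $x$, are bounded on $\Theta\times[0,\tau e^B]$.
\end{condition}

These are Conditions 4.1--4.5 of \cite{nfm}, written for both schemes together and with the domains used in the proofs there. Part (b) is the requirement in their Conditions 4.3 and 4.4 that the sieve approximate as accurately as in Yarotsky's theorem \cite[Theorem 1]{yarotsky}. That theorem states that, for $0<\eps<1$, each function in $\ball{M}$ is uniformly within $\eps$ of a ReLU network of depth $O(\log(2/\eps))$ with $O(\eps^{-\dim\cX/\beta}\log(2/\eps))$ parameters. The sizes in (c) correspond to $\eps=\eps_n$.

Let $\PP_{\psi,z}$ be the law of $(T,\delta)$ given $Z=z$ under $\psi$. Both metrics $d_{\textsf{PF}}$ and $d_{\textsf{FN}}$ of \cite{nfm} measure the error of $\psi$ by
\[
\rho(\psi)=\Big(\E_{z\sim\PP_Z}\int\big(\sqrt{d\PP_{\psi,z}}-\sqrt{d\PP_{\psi_0,z}}\big)^2\Big)^{1/2}.
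\]

\begin{theorem}[PF scheme]\label{thm: pf}
Under conditions \ref{cond: true}--\ref{cond: G} there is a constant $K$ such that, for all $n\ge2$ and $u>0$,
\[
\PP\Big(\rho^2(\hpsi_n)>Kn^{-\frac{\beta}{\beta+d}}\log n+\frac{2u}{n}\Big)\le e^{-u}.
\]
In particular, $d_{\textsf{PF}}=O_\PP\big(n^{-\frac{\beta}{2\beta+2d}}\sqrt{\log n}\big)$.
\end{theorem}

\begin{theorem}[FN scheme]\label{thm: fn}
Under conditions \ref{cond: true}--\ref{cond: G} there is a constant $K$ such that, for all $n\ge2$ and $u>0$,
\[
\PP\Big(\rho^2(\hpsi_n)>Kn^{-\frac{\beta}{\beta+d+1}}\log n+\frac{2u}{n}\Big)\le e^{-u}.
\]
In particular, $d_{\textsf{FN}}=O_\PP\big(n^{-\frac{\beta}{2\beta+2d+2}}\sqrt{\log n}\big)$.
\end{theorem}

\begin{remark}\label{rem: sieve}
The original proof also relies on (a), in the interpolation step of \cite[Lemmas B.9 and B.10]{nfm}. For ReLU networks and $\beta\ge2$ this constraint is severe, because a piecewise affine function with a Lipschitz gradient is affine. We therefore prove the theorems under the weaker assumption
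\begin{quote}
(a$'$) every member of $\cF_n$ is within uniform distance $\lesssim\eps_n$ of $\ball{M'}$.
\end{quote}
By Yarotsky's theorem, ReLU sieves satisfying (a$'$), (b) and (c) exist for every $\beta$. Our proof does not use (c), and it applies to any activation function.
\end{remark}

\section{Discussion and conclusion}
The NFM rates come from a discretization at the single scale $\eps_n$, and the networks enter only through their approximation error. The remaining logarithm is the price of the crude count in lemma \ref{lem: round}. Kolmogorov and Tikhomirov \cite{kt} showed that this lemma holds with $\log N\lesssim\eps^{-q/\beta}$. With their count, the same proof gives both theorems without the factor $\log n$. Like \cite{nfm}, we bound the error of the fitted distribution and not that of the individual parameters, and we do not claim that the rates are minimax.

\appendix
\section{Proofs of theorems}\label{sec: proofs}
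\subsection{Preliminary}
By \eqref{eqn: l}, $e^{l_\psi}$ equals $-\partial_tS_\psi$ when $\delta=1$ and $S_\psi$ when $\delta=0$. Since $\tilde T$ and $C$ are independent given $Z$, it is the probability density of $X$ under $\psi$ with respect to the measure
\[
\mu(dt,\{1\},dz)=\PP(C\ge t\mid z)\,dt\,\PP_Z(dz),\qquad
\mu(dt,\{0\},dz)=\PP(C\in dt\mid z)\,\PP_Z(dz),
\]
which does not depend on $\psi$. Hence $\rho^2(\psi)=\int(e^{l_\psi/2}-e^{l_{\psi_0}/2})^2d\mu$. Expanding the square shows that the Hellinger affinity satisfies
\begin{equation}\label{eqn: affinity}
A(\psi):=\E\, e^{(l_\psi-l_{\psi_0})(X)/2}=1-\tfrac12\rho^2(\psi)\le e^{-\rho^2(\psi)/2}.
\end{equation}

\subsection{Technical lemmas}
\begin{lemma}[Continuity]\label{lem: lip}
Under condition \ref{cond: G}, if $\theta,\theta'\in\Theta$ and $\|\nu\|_\infty,\|\nu'\|_\infty\le B$, then
\[
|l_\psi-l_{\psi'}|(t,\delta,z)\lesssim|\theta-\theta'|+|\nu-\nu'|(t,z)+\int_0^\tau|\nu-\nu'|(s,z)\,ds .
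\]
\end{lemma}

\begin{lemma}[Rounding]\label{lem: round}
Let $q=\dim\cX$ and $0<\eps\le1$. Then $\ball{M'}$ splits into $N$ cells of uniform diameter $\lesssim\eps$, where $\log N\lesssim\eps^{-q/\beta}\log(2/\eps)$.
\end{lemma}

\begin{lemma}[Likelihood ratio]\label{lem: ratio}
Suppose that $\Psi_n$ splits into $N$ nonrandom cells, within each of which $\|l_\psi-l_{\psi'}\|_\infty\le\eta$, and that
\begin{equation}\label{eqn: basic}
\sum_{i=1}^n(l_{\hpsi_n}-l_{\psi_0})(X_i)\ge-n\eta .
\end{equation}
Then $\E\,e^{n\rho^2(\hpsi_n)/2}\le Ne^{3n\eta/2}$.
\end{lemma}

\subsection{Proofs of theorems \ref{thm: pf} and \ref{thm: fn}}\label{sec: main_proof}
\begin{proof}
Apply lemma \ref{lem: round} with $\eps=\eps_n$ to each component. Assign each network to the cell of a function in $\ball{M'}$ at distance $\lesssim\eps_n$ from it; under (a), this function is the network itself. Also cut $\Theta$ into $\lesssim1/\eps_n$ intervals of length at most $\eps_n$. This splits $\Psi_n$ into $N$ cells, within each of which $|\theta-\theta'|+\|\nu-\nu'\|_\infty\lesssim\eps_n$. There are at most two components, each of dimension at most $k$, so \eqref{eqn: balance} gives
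\[
\log N\lesssim\eps_n^{-k/\beta}\log n=n\eps_n\log n .
\]

Let $\psi_n^*\in\Psi_n$ be formed from $\theta_0$ and the networks $f_n^*$ of (b). By lemma \ref{lem: lip}, there is $\eta\lesssim\eps_n$ such that $\|l_\psi-l_{\psi'}\|_\infty\le\eta$ within each cell and $\|l_{\psi_n^*}-l_{\psi_0}\|_\infty\le\eta$. The likelihood of $\hpsi_n$ is at least that of $\psi_n^*$, so \eqref{eqn: basic} holds. Lemma \ref{lem: ratio} and Markov's inequality now give
\[
\PP\Big(\rho^2(\hpsi_n)>3\eta+\frac{2\log N}{n}+\frac{2u}{n}\Big)\le e^{-u},
\qquad\text{where}\quad 3\eta+\frac{2\log N}{n}\lesssim\eps_n\log n .
\]
This is theorem \ref{thm: pf} when $k=d$ and theorem \ref{thm: fn} when $k=d+1$.
\end{proof}

\subsection{Proofs of technical lemmas}
\begin{proof}[Proof of lemma \ref{lem: lip}]
Both $I_\nu(t,z)$ and $I_{\nu'}(t,z)$ lie in $[0,\tau e^B]$, and they differ by at most $e^B\int_0^\tau|\nu-\nu'|(s,z)\,ds$. By the mean value theorem, $G_\theta(x)$ and $\log g_\theta(x)$ are Lipschitz on $\Theta\times[0,\tau e^B]$. Now compare the three terms of \eqref{eqn: l}.
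\end{proof}

\begin{proof}[Proof of lemma \ref{lem: round}]
Take a grid of $\lesssim\eps^{-q/\beta}$ points of $\cX$ such that every $y\in\cX$ is within $\eps^{1/\beta}$ of some grid point in all coordinates. The derivatives of $f\in\ball{M'}$ of order below $\beta$ are Lipschitz, so they have pointwise values. Label $f$ by the integers $\lfloor D^\alpha f(x)/\eps\rfloor$, for $x$ in the grid and $|\alpha|<\beta$, and let the cells be the sets of functions with a common label. Each integer takes at most $2M'/\eps+2$ values, which gives the bound on $N$.

If $f_1$ and $f_2$ share a label, then $|D^\alpha(f_1-f_2)|\le\eps$ on the grid for $|\alpha|<\beta$. Taylor's formula at a grid point near $y$ yields
\[
|f_1(y)-f_2(y)|\le\sum_{|\alpha|<\beta}\frac{\eps}{\alpha!}+\sum_{|\alpha|=\beta}\frac{2M'(\eps^{1/\beta})^\beta}{\alpha!}\le e^q(1+2M')\,\eps .\qedhere
\]
\end{proof}

\begin{proof}[Proof of lemma \ref{lem: ratio}]
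For each fixed $\psi$, independence shows that
\[
R(\psi)=A(\psi)^{-n}\cdot\exp\Big(\frac12\sum_{i=1}^n(l_\psi-l_{\psi_0})(X_i)\Big)
\]
has mean one. Within a cell, each of the two factors changes by a ratio of at most $e^{n\eta/2}$. Fix one point $\psi_j$ in each nonempty cell. Then
\[
e^{n\rho^2(\hpsi_n)/2}\,e^{-n\eta/2}\le R(\hpsi_n)\le e^{n\eta}\sum_jR(\psi_j),
\]
where the first inequality uses \eqref{eqn: affinity} and \eqref{eqn: basic}. Take expectations.
\end{proof}

\section{ReLU sieves without a smoothness constraint}\label{sec: relu}
This appendix is not used in the proofs above. In view of remark \ref{rem: sieve}, one may wish to go beyond the conditions of \cite{nfm} and replace (a) by a bound on the network outputs alone. We show that a product with mean one again gives the rates, with the logarithmic factor of \cite{nfm}.

\begin{proposition}\label{prop: relu}
Assume conditions \ref{cond: true}--\ref{cond: G}, with (a) replaced by the requirement that the sieves consist of ReLU networks $f$, with arbitrary real weights, such that $\|f\|_\infty\le M'$. Then $\E\rho^2(\hpsi_n)\lesssim\eps_n\log^4n$ for $n\ge2$, in both schemes.
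\end{proposition}

The size of the networks now matters. As in \cite{farrell}, we measure it by pseudodimension, using two published results.
\begin{itemize}[leftmargin=*]
\item A ReLU architecture with $W\ge2$ parameters and $L$ layers has pseudodimension $O(WL\log W)$ \cite{bhlm}.
\item For any probability measure $Q$ and $0<\eps\le1$, a class of $[0,1]$-valued functions of pseudodimension $V$ contains an $\eps$-net for $L_1(Q)$ with at most $e(V+1)(2e/\eps)^V$ elements \cite{haussler}.
\end{itemize}
The proof is a symmetrization with a negative quadratic term, an idea used for the square loss in \cite{offset}.

\begin{proof}
\textbf{Step 1} There are $e^{O(W\log W)}$ architectures with at most $W$ parameters. By (c) and the two results above, each sieve therefore contains, for every $Q$, a $1/n$-net for $L_1(Q)$ whose size has logarithm $\lesssim n\eps_n\log^4n$.

Given $2n$ points $x_j=(t_j,\delta_j,z_j)$, let $Q$ be the average of the point masses at $(t_j,z_j)$ and the uniform laws on $[0,\tau]\times\{z_j\}$. Take the net for $Q$ in the FN scheme, or the nets for its two marginals in the PF scheme, together with a $1/n$-net of $\Theta$. This gives at most $N$ elements $\psi_r\in\Psi_n$, where $N$ does not depend on the points and $\log N\lesssim n\eps_n\log^4n$. By lemma \ref{lem: lip},
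\begin{equation}\label{eqn: net}
\min_r\sum_{j=1}^{2n}|l_\psi-l_{\psi_r}|(x_j)\lesssim1\qquad\text{for all }\psi\in\Psi_n .
\end{equation}

\textbf{Step 2} Put $v_\psi=e^{(l_\psi-l_{\psi_0})/2}-1$. By condition \ref{cond: G}, the $l_\psi$ are uniformly bounded, so $|v_\psi|\le b$ for a constant $b\ge1$. Let $\lambda=1/(4(1+b)^2)$, let $X_1',\dots,X_n'$ be an independent copy of the sample, and define
\[
U(\psi)=\sum_{i=1}^n\log\big(1+\lambda\,[v_\psi(X_i)-v_\psi(X_i')]\big).
\]
The argument of each logarithm lies in $[1/2,3/2]$.

Condition on the unordered pairs $\{X_i,X_i'\}$, and take the net of step 1 for these $2n$ points. The orders within the pairs are independent and uniform, so each $e^{U(\psi_r)}$ has conditional mean one. Each summand of $U$ is Lipschitz in $l_\psi(X_i)$ and $l_\psi(X_i')$, so \eqref{eqn: net} gives $e^{U(\hpsi_n)}\lesssim\sum_re^{U(\psi_r)}$. Hence $\E e^{U(\hpsi_n)}\lesssim N$, and Jensen's inequality gives $\E U(\hpsi_n)\le\log N+O(1)$.

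\textbf{Step 3} We have $\log(1+y)\ge y-y^2$ for $|y|\le1/2$, and Taylor's formula gives $\log(1+v)\le v-2\lambda v^2$ for $-1<v\le b$. Thus, for $v,w\in(-1,b]$,
\[
\log\big(1+\lambda(v-w)\big)\ge\lambda(v-2\lambda v^2)-\lambda(w+2\lambda w^2)\ge\lambda\log(1+v)-\lambda\big(w+\tfrac14w^2\big).
\]
Apply this with $v=v_{\hpsi_n}(X_i)$ and $w=v_{\hpsi_n}(X_i')$, and sum over $i$. As in section \ref{sec: main_proof}, (b) and lemma \ref{lem: lip} give \eqref{eqn: basic} with $\eta\lesssim\eps_n$, so the terms $\log(1+v)$ sum to at least $-n\eta/2$. For fixed $\psi$ we have $\E v_\psi(X)=-\rho^2(\psi)/2$ and $\E v_\psi^2(X)=\rho^2(\psi)$. Since $\hpsi_n$ is independent of the $X_i'$,
\[
\E U(\hpsi_n)\ge\lambda n\Big(\tfrac14\E\rho^2(\hpsi_n)-\tfrac12\eta\Big).
\]
Together with step 2, this yields $\E\rho^2(\hpsi_n)\lesssim\eta+(1+\log N)/n\lesssim\eps_n\log^4n$.
\end{proof}

\end{document}
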